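# A midpoint proof of exact recovery by sparse nonnegative matrix underapproximation in the ideal case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse nonnegative matrix underapproximation (sparse NMU) decomposes a hyperspectral image by removing one rank-one factor at a time. Gillis and Plemmons proved that, with suitable penalty parameters and each step solved to global optimality, it recovers $r$ materials in $r$ steps. Their theorem concerns noiseless images with one material per pixel and linearly independent spectral signatures. In this note we give a shorter proof, which uses no singular values and rests on the fact that the midpoint of two distinct points of a Euclidean ball is an interior point. The proof gives explicit penalty parameters depending only on the signatures, and it only needs the signatures to be distinct and nonzero.

*AMS classification:* 15A23, 15B48

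*Keywords:* Nonnegative matrix factorization, Underapproximation, Sparsity, Hyperspectral images, Exact recovery

## 1. Introduction

A hyperspectral image with $m$ pixels and $n$ spectral bands can be stored as a nonnegative $m$-by-$n$ matrix $M$, with one spectrum per row. Under the linear mixing model, $M\approx WH$, where the rows of $H\geq 0$ are the signatures of the materials in the scene and the columns of $W\geq 0$ are their abundance maps. Finding these factors is a nonnegative matrix factorization (NMF) problem.

Nonnegative matrix underapproximation (NMU), due to Gillis and Glineur [3], builds such a factorization recursively. Each rank-one factor must lie below the current residual, which therefore stays nonnegative. Since one factor may still combine several materials, Gillis and Plemmons [4] added a penalty on the number of pixels it uses. They showed that the resulting model, sparse NMU, recovers the materials in the ideal case of noiseless data, one material per pixel and linearly independent signatures, provided the penalties are well chosen and each step is solved exactly [4, Theorem 1].

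Their proof is the only earlier one we know. It first establishes several properties of an optimal solution. It then rules out mixtures using the singular value characterization of the best rank-one approximation, together with the positivity of a second singular value. The penalty is finally chosen above a maximum taken over mixed subsets of pixels.

In this note, we show that comparing two pixels is enough. A single chain of inequalities then gives both the existence and the form of the optimal solutions. Section 2 recalls the problem. Section 3 proves the theorem and relates the argument to earlier work.

**Notation.** We write $A_{i:}$ and $A_{:j}$ for row $i$ and column $j$ of a matrix $A$, and $\|A\|_F$ for its Frobenius norm. For a vector $x$, $\|x\|$ is the Euclidean norm and $\|x\|_0$ is the number of nonzero entries. Inequalities between matrices are entrywise.

## 2. The sparse NMU problem

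Given a residual $R\in\mathbb{R}^{m\times n}_+$ and a penalty $\mu\geq0$, one step of sparse NMU solves

$$\min_{u\in\mathbb{R}^m_+,\ v\in\mathbb{R}^n_+}\ \|R-uv^T\|_F^2+\mu\|u\|_0\quad\text{subject to}\quad uv^T\leq R. \tag{2.1}$$

Let $K=\{i: u_i>0\}$. Summing row by row, the objective function equals

$$\|R\|_F^2-\sum_{i\in K}g_i,\qquad\text{where}\quad g_i=\|R_{i:}\|^2-\|R_{i:}-u_iv^T\|^2-\mu. \tag{2.2}$$

We call $g_i$ the *gain* of pixel $i$. Solving (2.1) means maximizing the total gain over the feasible pairs.

## 3. Why does sparse NMU separate the materials?

### 3.1. Ideal case

**Assumption 1.** *$M=WH$, where $W\in\{0,1\}^{m\times r}$ has exactly one nonzero entry per row and no zero column, and the rows of $H\in\mathbb{R}^{r\times n}_+$ are nonzero and pairwise distinct.*

In [4], $M$ has the same form and is required to have rank $r$. This forces both $W$ and $H$ to have rank $r$, so every matrix considered there satisfies Assumption 1.

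Let $\rho_1\geq\dots\geq\rho_r>0$ be the squared norms of the rows of $H$, listed with multiplicity. Fix any $\varepsilon>0$ such that

$$\varepsilon<\tfrac14\|a-b\|^2\quad\text{for all distinct }a,b\in\{0,H_{1:},\dots,H_{r:}\}, \tag{3.1}$$

$$\varepsilon<\rho_s-\rho_t\quad\text{whenever }\rho_s>\rho_t. \tag{3.2}$$

Such an $\varepsilon$ exists because these are finitely many positive upper bounds. Taking $b=0$ in (3.1) shows that $\varepsilon<\rho_r$.

**Theorem 1.** *Let $M=WH$ satisfy Assumption 1, and set $\mu_t=\rho_t-\varepsilon>0$ for $1\leq t\leq r$. Starting from $R_1=M$, do the following for $t=1,\dots,r$:*

1. *Take any optimal solution $(u,v)$ of (2.1) with $R=R_t$ and $\mu=\mu_t$.*
2. *With $c=\max_i u_i$, set $U_{:t}=u/c$, $\ V_{t:}=cv^T$ and $R_{t+1}=R_t-uv^T$.*

*Then every step is well defined, and $U=W$ and $V=H$ up to a common permutation of the materials.*

**Proof.** We show by induction that step $t$ extracts a new material whose signature has squared norm $\rho_t$. Suppose this holds for the steps before $t$, and write $R=R_t$ and $\mu=\mu_t$. Then $R$ is $M$ with the rows of the extracted materials set to zero, and its largest squared row norm is $\rho_t$. Call a remaining material *bright* if its signature has squared norm $\rho_t$, and let $N\geq1$ be the largest number of pixels occupied by one bright material.

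Take any feasible $(u,v)$, and let $P=\{i\in K: g_i\geq0\}$. We claim that all pixels of $P$ belong to a single bright material.

For $i\in P$, (2.2) gives $\|R_{i:}\|^2\geq\mu=\rho_t-\varepsilon>0$, so pixel $i$ belongs to a bright material by (3.2). Expanding the square in $g_i\geq0$ gives

$$2u_i\,R_{i:}v\ \geq\ u_i^2\|v\|^2+\mu\ \geq\ 2u_i\sqrt{\mu}\,\|v\|.$$

Hence $v\neq0$, because $\mu>0$, and $R_{i:}v\geq\sqrt\mu\,\|v\|$. If two pixels of $P$ had rows $a\neq b$, their midpoint would satisfy this last inequality too. The Cauchy–Schwarz inequality, the parallelogram law and (3.1) would then give

$$\mu\ \leq\ \Big\|\frac{a+b}{2}\Big\|^2\ =\ \rho_t-\frac{\|a-b\|^2}{4}\ <\ \rho_t-\varepsilon\ =\ \mu. \tag{3.3}$$

This contradiction proves the claim.

Thus $|P|\leq N$, and $g_i=\varepsilon-\|R_{i:}-u_iv^T\|^2$ for $i\in P$. It follows that

$$\sum_{i\in K}g_i\ \leq\ \sum_{i\in P}g_i\ \leq\ \varepsilon|P|\ \leq\ \varepsilon N. \tag{3.4}$$

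For a bright material $k$ with $N$ pixels, the pair $(W_{:k},H_{k:}^T)$ is feasible and has total gain $\varepsilon N$. So optimal solutions exist, and each of them makes all three inequalities in (3.4) equalities. From left to right, these say that $K=P$, that $u_iv^T=R_{i:}$ on $P$, and that $P$ is the whole pixel set of a bright material $k$ with $N$ pixels. Therefore $uv^T=W_{:k}H_{k:}$.

Since $H_{k:}\neq0$, the vector $u$ is a positive multiple of the binary vector $W_{:k}$, and the multiplier is $c$. Hence $U_{:t}=W_{:k}$ and $V_{t:}=H_{k:}$, which completes the induction. □

The proof also gives the order of extraction found in [4]: by decreasing norm of the signature and, for equal norms, by decreasing number of pixels. The penalties are fixed in advance, and depend neither on $W$ nor on how any remaining ties are broken.

The bound (3.4) was derived without the constraint $uv^T\leq R$. Theorem 1 therefore remains true when this constraint is deleted from (2.1), which covers the sparse NMF variant pointed out in [4].

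Finally, there may be more materials than bands. For example, the signatures $(4,3)$, $(3,4)$ and $(2,2)$ have squared norms $25$, $25$ and $8$, and $\varepsilon=1/4$ satisfies (3.1) and (3.2). The penalties $24.75$, $24.75$ and $7.75$ thus recover these three materials from two bands, for every $W$ allowed by Assumption 1.

### 3.2. Link with the original proof and with sparse PCA

The proof above invokes no earlier result, but several of its ideas are borrowed. From [4] we keep the induction on the residual, the splitting (2.2) into rows, and the choice of a penalty just below the largest squared row norm, which excludes the dimmer materials.

The test $(R_{i:}v)^2\geq\mu\|v\|^2$ for whether a row is worth its penalty is familiar from cardinality-penalized principal component analysis (PCA); see El Ghaoui [2, Theorem 3], d'Aspremont, Bach and El Ghaoui [1], and Journée et al. [6, Section 2.2]. Strong convexity was used by Gillis and Vavasis [5] to analyze a different family of recursive unmixing algorithms.

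The simplification lies in (3.3). To exclude mixtures, the proof in [4] requires $\mu>\sigma_1^2(M(K,:))/|K|$ for every set $K$ of pixels drawn from two or more bright materials. Here $\sigma_1(M(K,:))$ is the largest singular value of the corresponding row submatrix, and linear independence is used to show that such a $\mu$ exists below $\rho_1$. When $K$ consists of two nonnegative rows $a,b$ of squared norm $\rho_1$, this ratio is

$$\frac{\rho_1+ab^T}{2}=\Big\|\frac{a+b}{2}\Big\|^2.$$

Looking only at pixels of nonnegative gain reduces the question to this two-pixel case, which the parallelogram law settles.

## 4. Summary and further work

We have proved the ideal-case recovery theorem for sparse NMU from a midpoint inequality and a count of pixels, with explicit penalties and for any distinct nonzero signatures. Like the original theorem, the result concerns global solutions of (2.1) for noiseless data with one material per pixel. It gives no guarantee for the $\ell_1$-based heuristic of [4]. Since (3.3) holds with an explicit margin, it may be a useful starting point for quantitative results in the presence of noise.
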